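# Exceptional Families of Elements for Variational Inequalities over Locally Contractible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternative theorem of Zhao and Han states that a continuous variational inequality over a closed convex set has a solution or an exceptional family of elements. We prove this alternative without convexity. The feasible set may be any closed, locally contractible subset of $R^n$ with nonzero Euler characteristic on which the distance to a base point has a bounded set of critical points. The mapping may be upper semicontinuous with compact acyclic values. Solutions and critical points are defined by a normal cone derived from the weak slope, which is the usual cone for convex sets. The theorem covers every closed semialgebraic set with nonzero Euler characteristic, and every closed, locally contractible star-shaped set. For $C^1$ constraints it yields approximate multipliers without a constraint qualification, and exact multipliers under a local error bound. Examples show that none of the three hypotheses on the set can be dropped, and that Clarke's normal cone cannot be substituted in general.

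**Key words:** Euler characteristic, Exceptional family of elements, Nonconvex variational inequality, Semialgebraic set, Weak slope

## 1. Introduction

Let $K$ be a nonempty closed subset of $R^n$. A typical example is

$$K=\{x\in R^n: g(x)\le 0,\ h(x)=0\}, \tag{1}$$

where $g:R^n\to R^m$ and $h:R^n\to R^l$ are continuously differentiable. Given a set-valued mapping $F$ from $K$ to $R^n$, the problem $VI(K,F)$ asks for a point $x^*\in K$ with

$$0\in F(x^*)+N_K(x^*), \tag{2}$$

where $N_K$ is the normal cone of Definition 2.1 below.

If $K$ is convex and $F=f$ is single-valued, (2) means that $(x-x^*)^Tf(x^*)\ge0$ for all $x\in K$. For nonconvex sets a local formulation such as (2) is needed. Indeed, if $b\notin K$ lies in the convex hull of $K$, the global inequality has no solution even for $f(x)=x-b$.

Smith [28] and Isac, Bulavski and Kalashnikov [16] showed that an unsolvable complementarity problem produces an unbounded family of solutions of perturbed problems. Zhao and Han [31, Theorem 2.1] carried this alternative over to variational inequalities on sets (1) with $g$ convex and $h$ affine. Later versions treat general closed convex sets [15], Hilbert and Banach spaces [17, 4], and convex-valued mappings [22]. The relation with coercivity is studied in [3]. Connected families of solutions of perturbed problems go back to Browder [6] and Eaves [13]. All of these results require a convex feasible set.

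For compact nonconvex sets there is a separate existence theory, based on the Euler characteristic. Ben-El-Mechaiekh and Kryszewski [2] work on $\mathcal L$-retracts, which admit a retraction whose displacement is at most a multiple of the distance to the set; see also [21]. Cornet and Czarnecki [8] and Ćwiszewski and Kryszewski [10] impose nondegeneracy conditions on the distance function or on another representing function. Simsek, Ozdaglar and Acemoglu [27] use smooth constraints with a constraint qualification. The recent paper [25] studies boundary sign conditions on compact nonconvex sets and on unbounded convex sets. For subanalytic sets there are also index formulas in terms of characteristic cycles [19, 26]. These depend on a stratification, and we do not claim to sharpen them.

The purpose of this paper is to prove the alternative for unbounded sets that need not be convex, $\mathcal L$-retracts, or stratifiable. We assume only the following:

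* $K$ is locally contractible;
* the distance to a base point has a bounded set of critical points on $K$;
* $\chi(K)\ne0$.

For upper semicontinuous $F$ with compact acyclic values, we show that an unsolvable problem has an exceptional point on every large sphere about the base point. The main step is to construct, for an arbitrary closed set, a continuous substitute for the metric projection. We then compare $N_K$ with the classical cones, so that the conclusion can be read in terms of multipliers. To our knowledge, the resulting existence theorem is new in this generality even for compact $K$.

Section 2 contains the definitions and the main theorem. Section 3 derives multiplier forms and existence theorems, and shows that the hypotheses are needed. Section 4 contains some final remarks.

## 2. Definitions and main theorem

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for the open ball, and $d_K$ for the distance to $K$. Homology has rational coefficients. The symbols $\chi$ and $\Lambda$ denote the Euler characteristic (in singular homology) and the Lefschetz number.

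A nonempty compact set is *acyclic* if it has the Čech homology of a point. A set-valued mapping is *acyclic* if it is upper semicontinuous and has compact acyclic values. Continuous functions are acyclic mappings, as are upper semicontinuous mappings with nonempty compact convex or contractible values.

The set $K$ is *locally contractible* if, for each $x\in K$, every neighbourhood of $x$ in $K$ contains a smaller one that can be contracted to a point inside the first. We use two classical results.

LEMMA 2.1 [Borsuk; see 12, Section IV.8]. *A closed, locally contractible subset of $R^n$ is a retract of an open neighbourhood.*

LEMMA 2.2 [Eilenberg–Montgomery, 14]. *Let $Q$ be a compact polyhedron, $\Gamma$ a compact metric space, and $p,q:\Gamma\to Q$ continuous maps such that every fibre of $p$ is acyclic. Then $p_*$ is an isomorphism in Čech homology. If $\Lambda(q_*p_*^{-1})\neq0$, then $p$ and $q$ agree at some point.*

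DEFINITION 2.1. Let $x\in K$. A vector $v$ belongs to $N_K(x)$ unless there are $\delta,\sigma>0$ and a continuous map $H:(K\cap B(x,\delta))\times[0,\delta]\to K$ such that, for all $y$ and $t$,

$$\|H(y,t)-y\|\le t,\qquad v^T(H(y,t)-y)\ge\sigma t. \tag{3}$$

Thus $v\in N_K(x)$ means that the function $y\mapsto -v^Ty$ on $K$ has zero weak slope at $x$ in the sense of Degiovanni and Marzocchi [11]. Related homological notions appear in [19, 30]. By rescaling $t$, the first inequality in (3) may be replaced by $\|H(y,t)-y\|\le Lt$ for any constant $L>0$.

Call $w$ a *velocity* of $K$ at $x$ if there is a continuous map $H:(K\cap B(x,\delta))\times[0,\delta]\to K$ with $H(y,0)=y$ and

$$(H(y,t)-y)/t\to w\quad\text{as } y\to x,\ t\downarrow0 .$$

LEMMA 2.3. *Let $K$ be closed and $x\in K$.*

(a) *$N_K(x)$ is a cone containing $0$, and the graph of $N_K$ is closed.*

(b) *If $v^T(y-x)\le o(\|y-x\|)$ as $y\to x$ in $K$, then $v\in N_K(x)$.*

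(c) *If $w$ is a velocity at $x$, then $v^Tw\le0$ for all $v\in N_K(x)$.*

*Proof.* The cone property is clear. If $(H,\delta,\sigma)$ satisfies (3) for $(x,v)$, then $(H,\delta/2,\sigma/2)$ satisfies it for every pair in

$$W=(K\cap B(x,\delta/2))\times B(v,\sigma/2). \tag{4}$$

This proves (a). In case (b), condition (3) with $y=x$ would give $\sigma t\le o(t)$. In case (c), if $v^Tw>0$, the map defining $w$ satisfies (3) after restriction and rescaling. ∎

If $K$ is star-shaped about $\hat x$, the map $H(y,t)=y+t(\hat x-y)$ gives

$$v^T(\hat x-x)\le0\quad\text{for all }x\in K,\ v\in N_K(x). \tag{5}$$

Together with (b), this shows that $N_K$ is the usual normal cone when $K$ is convex. Similarly, (b) and (c) show that $N_K(x)$ is the normal space when $K$ is a smooth submanifold.

The cone can be smaller than Clarke's. For $K=\{x\in R^2_+:x_1x_2=0\}$, Clarke's normal cone at $0$ is $R^2$, whereas sliding along $K$ shows that $N_K(0)\subset\{v:v_1v_2\ge0\}$.

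DEFINITION 2.2. Fix a base point $\hat x\in R^n$. A point $x\in K$ is *exceptional* for $VI(K,F)$ if there are $u\in F(x)$ and $\alpha>0$ with

$$-u-\alpha(x-\hat x)\in N_K(x). \tag{6}$$

An *exceptional family* is a sequence of exceptional points whose norms tend to infinity. The set of *critical points* of the distance to $\hat x$ is

$$Z=\{x\in K:\hat x-x\in N_K(x)\}.$$

The set $Z$ is closed and does not depend on $F$. By (5), $Z=\{\hat x\}$ when $K$ is star-shaped about $\hat x$.

The solutions, the exceptional points and the critical points together form the set

$$\Sigma=\{x\in K: -(1-t)u-t(x-\hat x)\in N_K(x)\text{ for some }t\in[0,1],\ u\in F(x)\}.$$

For acyclic $F$, both $\Sigma$ and the solution set are closed, by Lemma 2.3(a).

For convex $K$, the metric projection $P_K$ satisfies $P_K(x+v)=x$ exactly when $v\in N_K(x)$. This is the starting point of [31]. The next lemma supplies a replacement for every closed set. The idea of composing local deformations comes from nonsmooth critical point theory [9, 11].

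LEMMA 2.4. *For every closed set $K$ there is a continuous map $\Pi:K\times R^n\to K$ such that*

$$\|\Pi(x,v)-x\|^2\le v^T(\Pi(x,v)-x), \tag{7}$$

*and such that $\Pi(x,v)=x$ if and only if $v\in N_K(x)$. In particular, $\|\Pi(x,v)-x\|\le\|v\|$.*

*Proof.* Let $O$ be the complement of the graph of $N_K$ in $K\times R^n$. If $O$ is empty, take $\Pi(x,v)=x$. Otherwise $O$ is the union of a sequence $W_1,W_2,\dots$ of sets of the form (4), with data $x_i,H_i,\delta_i,\sigma_i$. Choose continuous functions $\tau_i$ on $K\times R^n$, positive exactly on $W_i$, with

$$0\le\tau_i\le2^{-i}\min\{1,\delta_i,\sigma_i/2\}.$$

Put $\Pi_i(y,v)=H_i(y,\tau_i(y,v))$ for $y\in K\cap B(x_i,\delta_i)$, and $\Pi_i(y,v)=y$ for the other $y\in K$. This map is continuous, because $\tau_i(y,v)=0$ when $\|y-x_i\|\ge\delta_i/2$.

Given $(x,v)$, define

$$y_0=x,\qquad t_i=\tau_i(y_{i-1},v),\qquad y_i=\Pi_i(y_{i-1},v).$$

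Either $t_i=0$ or $(y_{i-1},v)\in W_i$. In both cases

$$\|y_i-y_{i-1}\|\le t_i\le2^{-i},\qquad v^T(y_i-y_{i-1})\ge\sigma_it_i/2\ge2^it_i^2 .$$

Hence $y_i$ converges, uniformly in $(x,v)$, to a continuous map $\Pi(x,v)$ with values in $K$. By the Cauchy–Schwarz inequality,

$$\|\Pi(x,v)-x\|^2\le\Big(\sum_it_i\Big)^2\le\sum_i2^it_i^2\le v^T(\Pi(x,v)-x).$$

This proves (7), and shows that $\Pi(x,v)=x$ exactly when all $t_i$ vanish. By induction on $i$, the latter holds exactly when $\tau_i(x,v)=0$ for all $i$, that is, when $(x,v)\notin O$. ∎

For $0<R\le\infty$ put $K_R=K\cap B(\hat x,R)$, so that $K_\infty=K$.

LEMMA 2.5. *Let $K$ be closed and locally contractible, and let $Z\cap K_R$ be compact.*

(a) *The total homology of $K_R$ is finite-dimensional, so $\chi(K_R)$ is defined.*

(b) *Suppose that $\chi(K_R)\ne0$. Let $G$ be an acyclic mapping from $K_R$ to $R^n$ with $G(x)=\{\hat x-x\}$ outside a compact subset of $K_R$. Then $G(x)\cap N_K(x)\neq\emptyset$ for some $x\in K_R$.*

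*Proof.* Write $X=K_R$ and $d(x)=\|x-\hat x\|$. Choose $0<r_0<r_1<r_2<R$ such that $d<r_0$ on $Z\cap X$. For (b), require also that $G(x)=\{\hat x-x\}$ whenever $d(x)\ge r_0$.

Let $0\le\tau\le1$ and $z=\Pi(x,\tau(\hat x-x))$. By (7), $\|z-x\|^2\le(\hat x-x)^T(z-x)$. Expanding $d(z)^2$ therefore gives

$$d(z)^2\le d(x)^2-\|z-x\|^2. \tag{8}$$

*Step 1: deforming $X$ into a compact set.* Put $T(x)=\Pi(x,\hat x-x)$. For integers $k\ge0$ and $0\le\tau\le1$, let

$$T_{k+\tau}(x)=\Pi\big(T^k(x),\tau(\hat x-T^k(x))\big).$$

The map $(s,x)\mapsto T_s(x)$ is continuous from $[0,\infty)\times X$ to $X$, and $T_0$ is the identity. By (8), $d(T_s(x))\le d(T^k(x))$ whenever $s\ge k$.

For $x\in X$, the iterates $T^k(x)$ stay in the compact set $K\cap\{d\le d(x)\}\subset X$. By (8), $\|T^{k+1}(x)-T^k(x)\|\to0$. Every cluster point is thus a fixed point of $T$, and so lies in $Z\cap X$. Consequently the open sets

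$$\{x\in X:d(T^k(x))<r_0\},\qquad k\ge0,$$

cover $X$. Let $\{\varphi_k\}$ be a locally finite partition of unity subordinate to them, and put $s_0=\sum_kk\varphi_k$. Since $s_0(x)\ge\min\{k:\varphi_k(x)>0\}$, we have $d(T_{s_0(x)}(x))<r_0$.

Multiply $s_0$ by a continuous function with values in $[0,1]$ that equals $0$ where $d\le r_1$ and $1$ where $d\ge r_2$. Call the product $s$, and define $C(x)=T_{s(x)}(x)$. Then $C$ is homotopic to the identity of $X$, and

$$d(C(x))\le\min\{d(x),r_2\},\qquad C(x)=x\ \text{ if }d(x)\le r_1. \tag{9}$$

*Step 2: the Lefschetz number.* Since $X$ is open in $K$, Lemma 2.1 gives an open set $U\subset R^n$ and a retraction $\rho:U\to X$. Choose a compact polyhedron $Q\subset U$ containing $K\cap\{d\le r_2\}$.

Regard $C$ as a map $X\to Q$ and $\rho$ as a map $Q\to X$. Then $\rho C$ is homotopic to the identity. Hence the homology of $X$ embeds in that of $Q$, which proves (a). By the commutativity of the trace,

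$$\Lambda((C\rho)_*)=\Lambda((\rho C)_*)=\chi(X).$$

*Step 3: a coincidence.* Let

$$\Gamma=\{(y,v):y\in Q,\ v\in G(\rho(y))\},\qquad p(y,v)=y.$$

The set $\Gamma$ is compact, and the fibres of $p$ are acyclic. Choose $\varepsilon\in(0,1]$ such that $\varepsilon\|v\|\le r_1-r_0$ on $\Gamma$.

For $(y,v)\in\Gamma$ and $0\le\theta\le\varepsilon$, the point $\Pi(\rho(y),\theta v)$ lies in $X$. Indeed, if $d(\rho(y))\le r_0$, its distance from $\hat x$ is at most $r_1$. Otherwise $v=\hat x-\rho(y)$, and (8) applies. Therefore

$$q(y,v)=C\big(\Pi(\rho(y),\varepsilon v)\big)$$

defines a map $\Gamma\to Q$ homotopic to $C\rho p$. Čech and singular homology agree on $Q$, so $\Lambda(q_*p_*^{-1})=\chi(X)\ne0$.

By Lemma 2.2, $y=q(y,v)$ for some $(y,v)\in\Gamma$. Then $y\in X$, so $\rho(y)=y$ and $v\in G(y)$. Put $z=\Pi(y,\varepsilon v)$, so that $y=C(z)$. There are two cases.

*Case 1.* $d(y)\le r_0$. Then $d(z)\le r_1$, and (9) gives $z=C(z)=y$.

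*Case 2.* $d(y)>r_0$. Then $v=\hat x-y$. By (9) and (8),

$$d(y)^2\le d(z)^2\le d(y)^2-\|z-y\|^2,$$

so again $z=y$.

In both cases Lemma 2.4 gives $\varepsilon v\in N_K(y)$, and hence $v\in N_K(y)$. ∎

We can now state the main theorem, together with a version on balls that needs no assumption at infinity.

THEOREM 2.1. *Let $K\subset R^n$ be closed and let $\hat x\in R^n$. Assume that*

(H1) *$K$ is locally contractible;*

(H2) *$Z$ is bounded;*

(H3) *$\chi(K)\ne0$.*

*Let $F$ be an acyclic mapping from $K$ to $R^n$. Then some connected component of $\Sigma$ meets $Z$ and either contains a solution of $VI(K,F)$ or is unbounded.*

*In particular, $VI(K,F)$ has a solution or an exceptional family. If it has no solution, one component of $\Sigma$ contains an exceptional point $x^r$ with $\|x^r-\hat x\|=r$ for every $r>\max_{z\in Z}\|z-\hat x\|$.*

THEOREM 2.1′. *Let $K$ be closed and locally contractible, and let $F$ be acyclic. Suppose that $0<R<\infty$, that $Z$ misses the sphere $\|x-\hat x\|=R$, and that $\chi(K_R)\ne0$. Then there is a solution with $\|x-\hat x\|\le R$, or an exceptional point with $\|x-\hat x\|=R$.*

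*Proof of Theorems 2.1 and 2.1′.* Take $R=\infty$ in the first theorem. In both theorems $Z\cap K_R$ is compact. Put $\Sigma_R=\Sigma\cap K_R$. We claim that some component of $\Sigma_R$ meets $Z$ and either contains a solution or is not compact.

Suppose not. The space $\Sigma_R$ is locally compact. In a locally compact Hausdorff space, every neighbourhood of a compact component contains a compact open neighbourhood of it (the Šura-Bura theorem). Thus each point of $Z\cap K_R$ lies in a compact, relatively open subset of $\Sigma_R$ that contains no solution.

Finitely many of these subsets cover $Z\cap K_R$. Let $\Sigma^0$ be their union, and let $\Sigma^1=\Sigma_R\setminus\Sigma^0$. Then $\Sigma^0$ is compact, while $\Sigma^1$ is closed in $K_R$ and misses $Z$.

Choose a continuous function $t:K_R\to[0,1]$ that equals $0$ on $\Sigma^0$, and equals $1$ on $\Sigma^1$ and outside a compact subset of $K_R$. Define

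$$G(x)=-(1-t(x))F(x)-t(x)(x-\hat x).$$

Each value $G(x)$ is a point or is homeomorphic to $F(x)$, and $G$ is upper semicontinuous. So $G$ is acyclic, and Lemma 2.5 gives $x\in K_R$ with $G(x)\cap N_K(x)\ne\emptyset$.

This point belongs to $\Sigma_R$. If $x\in\Sigma^0$, then $t(x)=0$ and $x$ is a solution. If $x\in\Sigma^1$, then $t(x)=1$ and $x\in Z$. Both are impossible, and the claim follows.

If $R=\infty$, components are closed in $R^n$, so a noncompact component is unbounded. If it meets $Z$, it meets every sphere about $\hat x$ of radius $r>\max_{z\in Z}\|z-\hat x\|$. If $R<\infty$, a noncompact component has a limit point on the sphere of radius $R$, and this point lies in the closed set $\Sigma$. In either case, a point of $\Sigma\setminus Z$ is a solution or is exceptional. ∎

COROLLARY 2.1. *Let $F$ be acyclic and let the closed set $K$ satisfy (H1)–(H3). If $VI(K,F)$ has no exceptional family, it is solvable. In particular, it is solvable whenever $K$ is compact and locally contractible and $\chi(K)\neq0$.*

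Every closed convex set containing $\hat x$ satisfies (H1)–(H3). The form of the alternative in [31], where the normal vector is taken at a shifted point, is also a special case. To see this, apply Theorem 2.1 on $R^n$ to the map $x\mapsto x-P_K(x-f(x))$. At an exceptional point, $y=x+\alpha(x-\hat x)$ equals $P_K(x-f(x))$. Hence $x\in[\hat x,y]\subset K$ and

$$-f(x)-\alpha(x-\hat x)\in N_K(y).$$

This is the relation of [31] with $\alpha_r=1+\alpha$, once the normal vector is expressed by multipliers.

That last step needs a constraint qualification, which is implicit in [31]. For $K=\{x\in R^2:x_1^2\le0\}$ and $f\equiv(1,1)^T$, there is neither a solution nor a family with exact multipliers.

## 3. Applications

We first compare $N_K$ with cones that can be computed from a description of $K$. Below, $\partial$ denotes Clarke's generalized gradient [7]. The first result requires no regularity of the description.

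PROPOSITION 3.1. *Let $K$ be locally contractible, and let $P:R^n\to[0,\infty)$ be a locally Lipschitz function whose zero set is $K$. Then every nonzero $v\in N_K(x)$ is a limit of vectors $c_k\xi^k$, where $c_k\ge0$, $\xi^k\in\partial P(y^k)$, $y^k\notin K$ and $y^k\to x$.*

*Proof.* Suppose that a unit vector $v$ is not such a limit. Then there are $\sigma\in(0,1/2]$ and $\delta\in(0,1]$ such that, for every $y\in B(x,3\delta)\setminus K$, the distance from $v$ to the convex cone $R_+\partial P(y)$ is at least $2\sigma$. Projecting $v$ onto the closure of this cone and normalizing the residual, we obtain a unit vector $w_y$ with

$$v^Tw_y\ge2\sigma,\qquad \xi^Tw_y\le0\quad\text{for all }\xi\in\partial P(y).$$

For $y\in K\cap B(x,3\delta)$ put $w_y=v$.

Let $\rho$ be a neighbourhood retraction onto $K$. Decrease $\delta$ so that its domain contains the closure $D$ of $B(x,3\delta)$. For $s>0$, the compact set $\{y\in D:\|\rho(y)-y\|\ge\sigma s\}$ misses $K$. The infimum of $P$ over this set is positive, possibly infinite, and nondecreasing in $s$. Hence there is a continuous function $\varepsilon(s)>0$ such that

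$$y\in D,\ \ P(y)\le2\varepsilon(s)\quad\Longrightarrow\quad\|\rho(y)-y\|\le\sigma s. \tag{10}$$

Consider a point $(y_0,s_0)\in B(x,3\delta)\times(0,\infty)$.

* If $y_0\in K$, it has a neighbourhood on which $P(y)<\varepsilon(s)$.
* If $y_0\notin K$, it has a neighbourhood on which $\xi^Tw_{y_0}<\varepsilon(s)$ for all $\xi\in\partial P(y)$, because $\partial P$ is upper semicontinuous.

Combine the vectors $w_{y_0}$ by a smooth partition of unity subordinate to these neighbourhoods. This gives a smooth field $V(y,s)$ with $\|V\|\le1$ and $v^TV\ge2\sigma$, such that

$$\xi^TV(y,s)\le\varepsilon(s)\quad\text{whenever }P(y)\ge\varepsilon(s)\text{ and }\xi\in\partial P(y).$$

For $y\in K\cap B(x,\delta)$ and $0<s\le\delta$, solve $z'(t)=V(z(t),s)$, $z(0)=y$, on $[0,s]$. The solution stays in $B(x,2\delta)$. The Lipschitz function $P(z(t))$ starts at $0$, and its derivative is at most $\varepsilon(s)$ at almost every time when its value is at least $\varepsilon(s)$. Thus $P(z(s))\le2\varepsilon(s)$.

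Put $H(y,s)=\rho(z(s))$ and $H(y,0)=y$. By (10),

$$\|H(y,s)-y\|\le(1+\sigma)s,\qquad v^T(H(y,s)-y)\ge\sigma s.$$

The map $H$ is continuous for $s>0$ by continuous dependence of solutions, and at $s=0$ by the first inequality. Hence $v\notin N_K(x)$. ∎

With $P=d_K$, the proposition places $N_K(x)$ inside a limiting cone of the kind used in [8].

For a set of the form (1), define

$$M(x,y)=\{\nabla g(y)^T\lambda+\nabla h(y)^T\mu:\ \lambda\in R^m_+,\ \mu\in R^l,\ \lambda^Tg(x)=0\}.$$

Let $M(x)=M(x,x)$, and let $A(x)$ be the set of limits of vectors $v^k\in M(x,y^k)$ with $y^k\to x$. The inclusion $-f(x)\in M(x)$ is the Karush–Kuhn–Tucker system. The inclusion $-f(x)\in A(x)$ is its approximate version, known in optimization from [1].

Take $P=\sum_i\max\{g_i,0\}^2+\sum_jh_j^2$ in Proposition 3.1. Constraints that are inactive at $x$ do not contribute to $\nabla P$ near $x$. So, for locally contractible $K$,

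$$N_K(x)\subset A(x). \tag{11}$$

We say that (1) has a *local error bound* at $x\in K$ if, for some $\kappa>0$ and all $y$ near $x$,

$$d_K(y)\le\kappa\operatorname{dist}\big((g(y),h(y)),\,R^m_-\times\{0\}\big). \tag{12}$$

This holds, for instance, for affine constraints and under the Mangasarian–Fromovitz condition.

PROPOSITION 3.2. *Let $K$ be closed and $x\in K$.*

(a) *Suppose that a continuous map $\rho$ from a neighbourhood of $x$ in $R^n$ into $K$ satisfies $\|\rho(y)-y\|\le Ld_K(y)$. Then $K$ is locally contractible at $x$, and $N_K(x)$ is contained in Clarke's normal cone.*

(b) *If $K$ is given by (1) and (12) holds at $x$, then such a map exists and $N_K(x)=M(x)$.*

*Proof.* (a) For small $r$, the homotopy $\rho((1-t)y+tx)$ contracts $K\cap B(x,r)$ inside $K\cap B(x,(1+L)r)$.

If $w$ is a Clarke tangent vector at $x$, then $d_K(y+tw)/t\to0$ as $y\to x$ in $K$ and $t\downarrow0$. So the map $H(y,t)=\rho(y+tw)$ makes $w$ a velocity. The inclusion follows from Lemma 2.3(c).

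(b) We iterate an averaging map, as in Michael's treatment of paraconvex sets [24]. Write $\Phi=(g,h)$. Choose $\delta$ so that (12) and $\|\nabla\Phi(y)-\nabla\Phi(x)\|\le1/(8\kappa)$ hold on $B(x,\delta)$.

Let $z=\sum_i\theta_ip_i$ be a convex combination of points of $K\cap B(x,\delta)$. Then

$$\|\Phi(p_i)-\Phi(z)-\nabla\Phi(x)(p_i-z)\|\le\|p_i-z\|/(8\kappa).$$

Average with the weights $\theta_i$. Since $\sum_i\theta_i\Phi(p_i)\in R^m_-\times\{0\}$, inequality (12) gives

$$d_K(z)\le\tfrac18\max_i\|p_i-z\|. \tag{13}$$

The open sets $\{y:\|y-p\|<2d_K(y)\}$, $p\in K$, cover $R^n\setminus K$. Take a locally finite partition of unity $\{\theta_p\}$ subordinate to them. Put $\rho_0(y)=\sum_p\theta_p(y)p$ off $K$, and $\rho_0(y)=y$ on $K$. Then $\|\rho_0(y)-y\|\le2d_K(y)$, and $\rho_0$ is continuous.

For $y\in B(x,\delta/3)\setminus K$, the points $p$ with $\theta_p(y)>0$ lie in $B(x,\delta)$, within distance $4d_K(y)$ of $\rho_0(y)$. So (13) gives

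$$d_K(\rho_0(y))\le d_K(y)/2\quad\text{on }B(x,\delta/3).$$

By induction, for $y\in B(x,\delta/15)$ the iterates $\rho_0^k(y)$ stay within $4d_K(y)$ of $y$, and hence in $B(x,\delta/3)$. They converge uniformly to a map $\rho$ as in (a), with $L=4$.

Now let $w$ satisfy $\nabla h(x)w=0$, and $\nabla g_i(x)w\le0$ for the active indices $i$. By (12), $d_K(y+tw)/t\to0$ as $y\to x$ in $K$ and $t\downarrow0$. By (a), $v^Tw\le0$ for all $v\in N_K(x)$. Farkas' lemma then gives $N_K(x)\subset M(x)$. The reverse inclusion follows from Lemma 2.3(b). ∎

By part (a), on an $\mathcal L$-retract satisfying (H2) and (H3), the alternative holds with Clarke's normal cone. We next show that (H1) and (H2) are automatic for semialgebraic sets.

PROPOSITION 3.3. *Let $K$ be closed and semialgebraic, let $\hat x\in R^n$, and let $c>0$. For all $x\in K$ of sufficiently large norm,*

$$|v^T(x-\hat x)|\le c\|v\|\,\|x-\hat x\|\quad\text{for all }v\in N_K(x). \tag{14}$$

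*Moreover, (H1) and (H2) hold.*

*Proof.* Semialgebraic sets are locally conical [5, Chapter 9], which gives (H1).

We use two results on Verdier stratifications. First, $K$ has a finite $(w)$-regular stratification by semialgebraic manifolds [29, 23]. Second, on such a stratified set, a smooth vector field can be lifted through an analytic map that is a submersion on each stratum. The lift is rugose, hence continuous, and is tangent to the strata. It has a continuous local flow preserving the strata [29, Section 4].

Let $S$ be the stratum through $x$, and let $w\in T_xS$. The orthogonal projection onto $T_xS$ is a submersion on each stratum near $x$, by regularity of the stratification. The lift of the constant field $w$ has the value $w$ at $x$, and its flow makes $w$ a velocity. Applying Lemma 2.3(c) to $\pm w$, we obtain $N_K(x)\subset(T_xS)^\perp$.

Suppose that (14) fails on an unbounded set. Then, for some stratum $S$, the semialgebraic set

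$$\{x\in S:\ |v^T(x-\hat x)|>c\|x-\hat x\|\text{ for some unit vector }v\perp T_xS\}$$

is unbounded. By curve selection at infinity, it contains a smooth semialgebraic curve $\gamma(s)$ with $\|\gamma(s)\|\to\infty$ as $s\to\infty$.

The Puiseux expansion of $\gamma$ shows that $\gamma'/\|\gamma'\|$ and $(\gamma-\hat x)/\|\gamma-\hat x\|$ have the same limit. Since $\gamma'$ is tangent to $S$, this contradicts the definition of the set. Thus (14) holds. Taking $c=1/2$ and $v=\hat x-x$ gives (H2). ∎

We can now state the alternative entirely in terms of the constraint functions.

THEOREM 3.1. *Let $K$ be given by (1), let $F$ be acyclic, and assume one of the following:*

(i) *$g$ and $h$ are polynomial, and $\chi(K)\ne0$;*

(ii) *$K$ is locally contractible and star-shaped about $\hat x$;*

(iii) *$K$ is locally contractible, $\hat x-x\notin A(x)$ for all $x\in K$ of large norm, and $\chi(K)\ne0$.*

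*Then $0\in F(x^*)+A(x^*)$ for some $x^*\in K$, or for every large $r$ there are $x^r\in K$ and $\alpha_r>0$ with*

$$\|x^r-\hat x\|=r,\qquad 0\in F(x^r)+\alpha_r(x^r-\hat x)+A(x^r).$$

*If (12) holds at every point of $K$, local contractibility is automatic, and $A$ may be replaced throughout by $M$.*

*Proof.* Conditions (H1)–(H3) follow from Proposition 3.3 in case (i), from (5) and contractibility in case (ii), and from (11) in case (iii). Apply Theorem 2.1 and (11). For the last assertion, use Proposition 3.2 in place of (11). ∎

Existence theorems follow by excluding exceptional points. The next one extends the classical boundary condition for convex sets, which underlies the coercivity results of [31].

THEOREM 3.2. *Let $K$ be closed, locally contractible and star-shaped about $\hat x$, and let $F$ be acyclic. Suppose that a bounded open set $D$ containing $\hat x$ satisfies*

$$u^T(x-\hat x)\ge0\quad\text{for all }x\in K\cap\partial D,\ u\in F(x).$$

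*Then $VI(K,F)$ has a solution in $\overline D$.*

*Proof.* Here $Z=\{\hat x\}$ and $\chi(K)=1$. By (5) and (6), an exceptional point satisfies $u^T(x-\hat x)\le-\alpha\|x-\hat x\|^2$. So no exceptional point lies on $\partial D$.

If the component of $\Sigma$ through $\hat x$ meets $\partial D$, it therefore does so at a solution. Otherwise it lies in $D$, and it contains a solution by Theorem 2.1. ∎

THEOREM 3.3. *Let $K$ be closed and semialgebraic with $\chi(K)\neq0$, and let $F$ be acyclic. Suppose that, for some $c\in(0,1]$,*

$$u^T(x-\hat x)\ge c\|u\|\,\|x-\hat x\|$$

*for all $x\in K$ of large norm and all $u\in F(x)$. Then $VI(K,F)$ has a solution.*

*Proof.* At an exceptional point of large norm, the normal vector $v=-u-\alpha(x-\hat x)$ satisfies

$$-v^T(x-\hat x)\ge c\big(\|u\|+\alpha\|x-\hat x\|\big)\|x-\hat x\|\ge c\|v\|\,\|x-\hat x\|.$$

The middle term is positive, so $v\neq0$. This contradicts (14) with $c/2$ in place of $c$. Corollary 2.1 now applies. ∎

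Theorem 3.3 covers, for example, every continuous $f(x)=Bx+o(\|x\|)$ in which the matrix $B$ is positive definite, not necessarily symmetric.

We close this section with four examples on sharpness. In the first two we construct a compact set $K_0\subset R^3$ and a continuous map $f_0$ without a solution. Unbounded examples are obtained by taking $K=K_0\times R$, $f=(f_0,x_4)$ and $\hat x=0$. Every normal vector then has last coordinate zero, and its first three coordinates form a normal vector to $K_0$. So there is still no solution, and all exceptional points lie in the bounded set $K_0\times\{0\}$.

EXAMPLE 3.1 (*Clarke's cone cannot replace $N_K$*). Pinched sets are familiar counterexamples in equilibrium theory, and no novelty is claimed for this one. In cylindrical coordinates $(r,\theta,x_3)$, let

$$K_0=\{x:\|x\|^4-4r^2\le0\}=\{x:(r-1)^2+x_3^2\le1\}.$$

This set is semialgebraic and star-shaped about $0$. Put $f_0=-w$, where

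$$w(x)=x_3e_r+re_\theta+(1-r)e_3,\qquad w(0)=e_3.$$

The field $w$ is continuous and nowhere zero on $K_0$. It is tangent to the boundary away from $0$, so no point other than $0$ is a solution in Clarke's sense.

At $0$ the contingent cone is $R^3$, and the unit normals $(r-1)e_r+x_3e_3$ at nearby boundary points have horizontal limits. Hence Clarke's normal cone at $0$ is the horizontal plane, which does not contain $w(0)$.

Thus there is no solution in Clarke's sense, and there is no Karush–Kuhn–Tucker point. Abadie's constraint qualification holds at every point of $K_0$, so it cannot replace (12) in Theorem 3.1.

EXAMPLE 3.2 (*(H1) is needed, even for star-shaped sets*). The construction is modelled on Kinoshita's contractible continuum without the fixed point property [20].

Identify $R^2$ with the complex plane, and let $D$ be the closed unit disc. Let $\Delta$ be a closed triangle with $0$ in its interior, one vertex at $1$, and the other two in the open disc. Put

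$$\tau(z)=-\log(1-|z|^2),\qquad\psi(z)=ze^{i\tau(z)},\qquad E=\psi(\Delta\setminus\{1\})\cup\partial D.$$

The map $\psi$ is a diffeomorphism of the open disc. The set $E$ is compact and has $0$ in its interior.

The image under $\psi$ of the radial field $-(1-|z|^2)z/2$ is

$$Y(w)=-\tfrac12(1-|w|^2)w-i|w|^2w.$$

This field is smooth on $D$ and vanishes only at $0$. Its forward flow preserves both $D$ and $E$.

Let $X$ be the image under $\psi$ of the field $1-z$ on $\Delta\setminus\{1\}$. The derivative of $\tau$ along $1-z$ is $1-|1-z|^2/(1-|z|^2)$, which tends to $1$ as $z\to1$ in $\Delta$. Setting $X(w)=iw$ on $\partial D$ therefore makes $X$ continuous and nowhere zero on $E$.

The flow $z\mapsto1-e^{-t}(1-z)$, $t\ge0$, preserves $\Delta\setminus\{1\}$ and decreases $|1-z|$. So $X(w)-iw$ is uniformly small along forward orbits that start near $\partial D$. It follows that this flow, transported by $\psi$ and extended by rotation on $\partial D$, is a continuous semiflow on $E$ with velocity $X$.

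Now let

$$K_0=\{s(w,1):w\in D,\ 0\le s\le1\}\cup\{s(w,1):w\in E,\ 1\le s\le2\}.$$

This compact set is star-shaped about $0$, so (H2) and (H3) hold. Define

$$V=\begin{cases}sY(w),&s\le1,\\ (2-s)Y(w)+(s-1)X(w),&s>1,\end{cases}\qquad v=(V,\,1-V^Tw).$$

The field $v$ is continuous on $K_0$, with $v(0)=e_3$. At every point there is a velocity whose inner product with $v$ is positive:

* At the origin, and at the interior point given by $s=1$, $w=0$, translate along $e_3$. The inner product is $1$.
* If $s\notin\{0,1,2\}$, use the dilation $y\mapsto(1+t)y$. The inner product is $s$.
* If $s=1$ and $w\ne0$, move $w$ along $Y$ and keep $s$ fixed. The inner product is $|Y(w)|^2$.
* If $s=2$, move $w$ along $X$ and keep $s$ fixed. The inner product is $2|X(w)|^2$.

By Lemma 2.3(c), the problem with $f_0=-v$ has no solution.

EXAMPLE 3.3 (*(H2) is needed, even when $K$ is diffeomorphic to $R^3$*). We use nested solid tori, an idea from the theory of bounded flows without rest points [18]. Choose smooth compact solid tori $T_k\subset R^3$, each a ball with one thin handle, such that

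$$\overline{B(0,k)}\subset\operatorname{int}T_k,\qquad T_k\subset B(0,k+1).$$

The inward unit normal of $\partial T_k$ has degree zero, so it is null-homotopic by Hopf's theorem. Carrying out these homotopies in disjoint collars gives a continuous unit field $X$ on $R^3$ that equals the inward normal on every $\partial T_k$.

Let $\beta_k$ be a smooth nondecreasing function of the signed distance to $\partial T_k$, equal to $0$ on $T_k$ and rising to $1$ across a thin outer collar. If the collars are thin enough, the function $b=1+\sum_k\beta_k$ is smooth and proper and satisfies $\nabla b\,X\le0$.

Let $e:R^3\to S^3\subset R^4$ be inverse stereographic projection. Then $\Phi=be$ is a proper embedding. Its image $K$ is a closed smooth submanifold with $\chi(K)=1$.

At $x=\Phi(y)$ put $w=\nabla\Phi(y)X(y)$ and $f(x)=-w$. The vector $w$ is nonzero and tangent to $K$, and $x^Tw=b\,\nabla b\,X\le0$. Hence

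$$(-f(x)-\alpha x)^Tw>0\quad\text{for all }\alpha\ge0.$$

With $\hat x=0$, there is neither a solution nor an exceptional point.

EXAMPLE 3.4 (*(H3) is needed*). Let $K$ be any connected smooth submanifold without boundary that is closed in $R^n$, satisfies (H2), and has $\chi(K)=0$. A circular cylinder is one instance.

Let $\eta$ be the gradient of $\|x-\hat x\|^2/2$ on $K$. Its zero set is $Z$. For large $R$, the compact manifold $K\cap\overline{B(\hat x,R)}$ is a deformation retract of $K$. It is therefore connected and has Euler characteristic zero, and $\eta$ points outward along its boundary, if any.

By Hopf's converse to the Poincaré–Hopf theorem, there is a continuous, nowhere zero tangent field $f$ on $K$ that equals $\eta$ outside $B(\hat x,R)$. This field has no solution. Outside the ball, the tangential part of $f(x)+\alpha(x-\hat x)$ is $(1+\alpha)\eta(x)\ne0$, so there is no exceptional family.

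Thus, among connected submanifolds without boundary that are closed in $R^n$ and satisfy (H2), the alternative holds for every continuous $f$ if and only if $\chi(K)\ne0$.

## 4. Final remarks

Convexity plays three roles in the classical alternative theorem. It provides a continuous projection, it prevents the distance to the base point from having remote critical points, and it makes the Euler characteristic equal to one. Lemma 2.4 replaces the projection on every closed set. On a locally contractible set the other two properties, weakened to (H2) and (H3), are then enough. Examples 3.2–3.4 show that none of (H1)–(H3) can simply be omitted.

Our results are finite-dimensional, and they do not contain the Hilbert and Banach space theorems for convex sets in [4, 17, 22]. Local compactness is used in Step 1 of Lemma 2.5. We do not know whether a Palais–Smale condition on the distance functions can replace it for completely continuous fields on nonconvex subsets of a Hilbert space.
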